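# Generating Random Bayesian Networks with Constraints on Heuristic Width: When Are Jumps Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide, Cozman and Ramos generate Bayesian networks with a Markov chain that bounds the width found by a greedy elimination heuristic. Deleting an arc may increase this width, so they add jumps to keep the chain irreducible. We ask whether the jumps are needed. We treat the minimum degree and minimum fill heuristics, with ties broken by node label and a width bound $k\ge2$. If width is the only constraint, any two admissible connected networks on $n$ nodes are joined by $O(kn)$ arc additions, deletions and covered reversals that respect the bound. Even without extra reversals, the jump-free chain has a limiting distribution exponentially close to uniform, for fixed $k$. Further constraints change the answer. For minimum degree and large $n$, the jump-free chain is reducible under a suitable bound on the number of arcs, for every $k\ge4$. It is also reducible under maximum node degree $q+1$ and $k=q^2$, for every prime power $q\ge3$.

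## 1 INTRODUCTION

A generator of test networks is unbiased only if it can reach every network that the user allows. For the algorithm PMMixed of Ide, Cozman and Ramos [9], reachability has a simple explanation. Deleting an arc never increases induced width, so every admissible network can be thinned to a polytree.

Induced width is NP-hard to compute, and the practical version of PMMixed bounds *heuristic width* instead, that is, the width of the ordering found by a fixed heuristic. Ide, Cozman and Ramos point out that their argument then fails. They introduce Procedure J, intended as a jump between multi-connected networks and polytrees. This leaves a question: does the state space really fall apart without jumps, or is it only the proof that breaks?

We answer the question for minimum degree and minimum fill, with ties broken by label. When all variables have the same number of values, minimum degree is the minimum weight heuristic used in [9].

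The thinning argument cannot be repaired. For every $k\ge4$ there is a network of minimum degree width $k$ in which *every* arc deletion raises that width to $2k-3$. Nevertheless, if width is the only constraint, one can always escape by first *adding* arcs, namely those suggested by the heuristic's own fill-in. The chain becomes irreducible once it may reverse covered arcs, a move that needs no width computation (Theorems 1 and 2). Without this move, and for fixed $k$, it misses at most an exponentially small fraction of the networks (Theorem 3).

A bound on the number of arcs or on node degree can block the escape. For minimum degree we give infinite families of such bounds under which the jump-free chain is reducible (Theorems 4 and 5). One instance is maximum node degree 4 and width 9.

Earlier irreducibility proofs for chains on directed acyclic graphs [8, 9, 11] concern constraints, other than connectedness, that survive arc deletion. Work on greedy elimination has concentrated on the quality and cost of the ordering for a given graph [2, 3, 6, 13]. We know of no earlier result on the connectivity of the set of inputs on which such a heuristic succeeds.

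Two of our tools are borrowed. The filling stage of Theorem 1 uses Shachter's arc reversal [12], written as additions and covered reversals in the manner of Chickering [4, 5]. What we add is control of the heuristic along the whole path. The count in Lemma 4 follows the pendant-vertex argument of McDiarmid, Steger and Welsh [10].

Section 2 fixes definitions. Section 3 treats the width constraint alone, and Section 4 treats simultaneous constraints.

## 2 BASIC CONCEPTS

A *network* is a connected directed acyclic graph (DAG) whose nodes carry distinct integer labels. The *family* of a node $v$ consists of $v$ and its parent set $\mathrm{pa}(v)$. The *moral graph* joins two nodes when they lie in a common family. A node is *pendant* if it has one parent and no children. An *out-tree* is a network in which one node has no parent and all others have exactly one.

An arc $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered arc gives a DAG with the same moral graph, and the reversed arc is again covered [4].

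To *eliminate* a node of an undirected graph is to make its neighbors a clique and then delete it. Two eliminations commute. A node is *simplicial* if its neighbors already form a clique. A greedy heuristic repeatedly eliminates a node of least *score*, taking the smallest label in case of ties. We consider two scores:

- **MD** (minimum degree): the number of neighbors.
- **MF** (minimum fill): the number of non-adjacent pairs of neighbors.

The resulting sequence of nodes is the *run*. The *heuristic width* $h(G)$ is the largest degree that a node has when it is eliminated. It depends on the labels only through their order. It satisfies $h(G)\ge\omega(G)-1$, where $\omega(G)$ is the size of a largest clique. The heuristic width $h(D)$ of a network $D$ is that of its moral graph.

Both heuristics are exact on polytrees, as [9] requires. Indeed, if nodes have at most $w$ parents, the blocks of the moral graph are cliques with at most $w+1$ nodes. Such a graph has a simplicial node, so either heuristic selects a node of degree at most $w$. Eliminating that node gives another graph of the same kind.

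Throughout, $k\ge2$, and $\Omega(n,k)$ is the set of networks on $\{1,\dots,n\}$ with $h\le k$.

By the *jump-free chain* we mean PMMixed with a test on heuristic width, with parameter $0<p<1$, and without Procedure J. It starts at an out-tree. It can add or delete any single arc, provided that the result is a network satisfying the constraints. It also has an exchange move, AR, that takes polytrees to polytrees.

Every state has a self-loop, and the transition matrix is symmetric [9, proofs of Theorems 1 and 2]. These facts hold whatever the constraints are. Hence the chain converges to the uniform distribution on the states that it can reach.

## 3 GENERATING RANDOM DAGS WITHOUT JUMPS

In this section width is the only constraint. All statements hold for both MD and MF.

We need two lemmas. The first identifies nodes that do not affect the width test.

**Lemma 1** *Let $s$ be a simplicial node of $G$, with degree at most $2$ in the case of MD and at most $k$ in the case of MF. Then $h(G)\le k$ if and only if $h(G-s)\le k$.*

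*Proof.* Call a node *easy* if it has degree at most 2 (for MD), or if it is simplicial (for MF). The heuristic eliminates easy nodes as long as there are any. An easy node stays easy when another easy node is eliminated, and the two eliminations commute. By induction on the number of nodes, the graph $K(G)$ left when no easy node remains does not depend on the order of these eliminations. In particular, $K(G)=K(G-s)$.

For MD, we have $h(G)\le k$ exactly when $h(K(G))\le k$, which gives the claim.

For MF, an easy node has degree at most $\omega(G)-1$ when it is eliminated. So $h(G)\le k$ exactly when $\omega(G)\le k+1$ and $h(K(G))\le k$. A clique containing $s$ has at most $k+1$ nodes, so deleting $s$ affects neither condition. QED

Now let $h(G)\le k$, and let $v_1,\dots,v_n$ be the run on $G$. We use the following notation:

- $V_i=\{v_i,\dots,v_n\}$.
- $G_i$ is the graph on $V_i$ from which $v_i$ is eliminated.
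- $N_i$ is the set of neighbors of $v_i$ in $G_i$, so $|N_i|\le k$.
- $F_i$ is obtained from $G$ by making each of $N_1,\dots,N_i$ a clique, and $F_0=G$.

Then $G_i$ is the induced subgraph $F_{i-1}[V_i]$. Moreover, in any graph between $G$ and $F_n$, the neighbors of $v_i$ within $V_i$ are exactly $N_i$.

**Lemma 2** *We have $h(H)\le k$ in each of the following cases:*

*(a) $F_{i-1}\subseteq H\subseteq F_i$ for some $i$;*

*(b) $H$ is obtained from $F_n[V_i]$, for some $i$, by deleting edges incident with $v_i$.*

*Proof.* Consider MD first. We claim that every $H$ with $G\subseteq H\subseteq F_n$ has the run $v_1,\dots,v_n$. Suppose that after $j-1$ steps the current graph lies between $G_j$ and $F_n[V_j]$. Then $v_j$ has the same neighbors as in $G_j$, and no other node has smaller degree than in $G_j$. So $v_j$ is selected, and the next graph lies between $G_{j+1}$ and $F_n[V_{j+1}]$. This proves the claim, and with it (a).

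The run on $F_n$ creates no edges, so the run on $F_n[V_i]$ is $v_i,\dots,v_n$. Deleting $t$ edges at $v_i$ lowers its degree by $t$, and lowers any other degree by at most $t$. Thus $v_i$ is still selected first. It is simplicial, so its elimination leaves $F_n[V_{i+1}]$. This proves (b).

Now consider MF. In case (a), the nodes $v_1,\dots,v_{i-1}$ are successively simplicial with degree at most $k$. By Lemma 1 we may delete them. What remains is $G_i$ with some number $t$ of new edges inside $N_i$. Compared with $G_i$, the score of $v_i$ has fallen by exactly $t$. Any other score has fallen by at most $t$, because a non-adjacent pair of neighbors is still counted unless it is one of the new edges. So $v_i$ is selected, and its elimination leaves $G_{i+1}$.

In case (b), all of $v_i,\dots,v_n$ are successively simplicial with degree at most $k$, and Lemma 1 applies. QED

Figure 1 realizes these changes of the moral graph by operations on arcs. The run and the sets $N_i$ are computed once, from the input network.

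```
Procedure FillAndStrip
Input: A network D with h(D) <= k.
Output: An out-tree.
01. Compute the run v_1, ..., v_n and the sets N_1, ..., N_n.
02. For i = 1, ..., n-1:
03.     While v_i has a child in V_i:
04.         Let c be the first such child in a topological order.
05.         Add the missing arcs from pa(c) - {v_i} to v_i.
06.         Add the missing arcs from pa(v_i) to c.
07.         Reverse the arc from v_i to c.
08.     Add the missing arcs from N_i to v_i.
09. For i = 1, ..., n-1:
10.     Delete arcs into v_i until only one is left.
```

**Figure 1.** A path from a network to an out-tree. Arcs are changed one at a time.

**Theorem 1** *Any two members of $\Omega(n,k)$ are joined, within $\Omega(n,k)$, by at most $6(k+1)n$ single-arc additions, deletions and covered reversals.*

*Proof.* Each move can be undone by another. So it suffices to take any $D\in\Omega(n,k)$, in at most $3(k+1)n$ moves, to the star whose arcs all leave node 1. Let $G$ be the moral graph of $D$. Elimination preserves connectedness, so $N_i\neq\emptyset$ for $i<n$.

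*Filling (lines 02–08).* We maintain three properties at the start of round $i$:

1. $\mathrm{pa}(v_j)=N_j$ for all $j<i$.
2. Nodes in $V_i$ have all their parents in $V_i$.
3. The moral graph is $F_{i-1}$.

They hold for $i=1$. We first check that round $i$ creates no directed cycle.

In line 05, suppose that a parent $u\ne v_i$ of $c$ is a descendant of $v_i$. A directed path from $v_i$ to $u$ lies in $V_i$ by property 2. Its second node is a child of $v_i$ that precedes $c$, contrary to the choice of $c$. So line 05 is safe.

Line 06 adds arcs from ancestors of $c$ to $c$. After it, the arc $v_i\to c$ is covered. Line 07 reduces the number of children of $v_i$ in $V_i$ by one, so the loop ends. At line 08, property 2 shows that $v_i$ has no descendant in $V_{i+1}$, so these additions are safe too.

During the round the moral graph only grows. The only families that change are those of $v_i$ and of its children in $V_i$, and they remain inside $N_i\cup\{v_i\}$. Hence the moral graph stays between $F_{i-1}$ and $F_i$, and Lemma 2(a) gives $h\le k$. After line 08 the three properties hold for $i+1$.

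At the end there are at most $kn$ arcs, and none has been deleted. Round $i$ makes at most $|N_i|$ reversals. So this stage takes at most $2kn$ moves.

*Stripping (lines 09–10).* At the start $\mathrm{pa}(v_j)=N_j$ for every $j$, so every edge of $F_n$ is an arc. Each node other than $v_n$ keeps a parent that is later in the run, so the DAG stays connected.

During round $i$, the nodes $v_1,\dots,v_{i-1}$ can be deleted from the moral graph one after another as nodes of degree one. What remains is a graph as in Lemma 2(b). By Lemma 1, $h\le k$ throughout. After at most $kn$ moves we have an out-tree.

*Reaching the star.* An arc leaving the root of an out-tree is covered, so at most $n$ reversals move the root to node 1. While there is a path $1\to u\to w$, add $1\to w$ and delete $u\to w$. This takes at most $2n$ moves. Each moral graph on the way is a tree, or a triangle with trees attached, so $h\le k$ by Lemma 1. QED

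The order $kn$ is optimal for $2\le k<n$. The network in which node $j$ has parents $\max(1,j-k),\dots,j-1$ lies in $\Omega(n,k)$, and it has at least $(k-1)(n-1)/2$ more arcs than a tree.

Theorem 1 suggests replacing Procedure J with the procedure in Figure 2.

```
Procedure CR: Covered Reversal
01. Draw an ordered pair (i, j) of distinct nodes uniformly.
02. If the arc from i to j is present and covered, reverse it.
```

**Figure 2.** Procedure CR.

Its transition matrix is symmetric, and it never changes the moral graph. Theorem 1 therefore gives:

**Theorem 2** *Let $h\le k$ be the only constraint. The chain that calls CR with probability $1/2$, and otherwise makes a step of the jump-free chain, converges to the uniform distribution on $\Omega(n,k)$.*

We next show that little is lost if CR is omitted as well. A single pendant node can do its work.

**Lemma 3** *For $n\ge3$, any two members of $\Omega(n,k)$ that have pendant nodes are joined within $\Omega(n,k)$ by single-arc additions and deletions.*

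*Proof.* Suppose first that the same node $s$ is pendant in both networks $D$ and $D'$. By Lemma 1 and Theorem 1, a sequence of moves leads from $D-s$ to $D'-s$ with $h\le k$ throughout. Its additions and deletions can be copied with $s$ present.

The node $s$ can be moved anywhere. If its parent is $a$, and $b\ne s$ is joined to $a$ by an arc, add $b\to s$ and delete $a\to s$.

To reverse a covered arc $u\to v$, move $s$ to $u$ and add $v\to s$. Then delete $u\to v$, add $v\to u$, and delete $v\to s$. While there is no arc between $u$ and $v$, their common child $s$ keeps the DAG connected and supplies the moral edge $uv$. The other parents of $v$ are parents of $u$, so no other moral edge is lost.

At every moment the moral graph is one of those in the given sequence, together with a simplicial node $s$ of degree at most 2. So $h\le k$ by Lemma 1. Finally, move $s$ to its parent in $D'$.

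If the two pendant nodes are different, pass through a star centered at a third node, in which both are pendant. QED

Let $a_n=|\Omega(n,k)|$, and let $b_n$ count the members of $\Omega(n,k)$ that have no pendant node.

**Lemma 4** *For fixed $k$, the limit $\gamma=\lim_n(a_n/n!)^{1/n}$ exists, $0<\gamma\le ek3^k$, and $b_n/a_n\le e^{-n/\gamma+o(n)}$.*

*Proof.* Put $\alpha_n=a_n/n!$ and $\alpha_0=1$. For $n\ge k+2$, each moral graph in question is a spanning subgraph of a $k$-tree. There are $\binom nk(k(n-k)+1)^{n-k-2}\le(kn)^n$ labelled $k$-trees [1], each with at most $kn$ edges. Thus $a_n\le3^{kn}(kn)^n$, and $\alpha_n\le(ek3^k)^n$. Counting out-trees gives $a_n\ge n^{n-1}$, so $\alpha_n\ge1$.

Next we glue networks. Take $D_1$ and $D_2$ on disjoint label sets, both with $h\le k$. Let $u_j$ be the last node in the run of $D_j$. Add a new node $s$ with parents $u_1$ and $u_2$. We claim that the result has $h\le k$.

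By Lemma 1 we may delete $s$ from the moral graph. This leaves the two moral graphs joined by the edge $u_1u_2$. That edge does not lower the scores of $u_1$ and $u_2$, and it changes no other score. So the run interleaves the two original runs until one side has been reduced to its last node. That node then has degree one, and Lemma 1 proves the claim.

Give $s$ the largest label. The unordered pair $\{D_1,D_2\}$ can then be recovered, so for $l,m\ge1$,

$$a_{l+m+1}\ \ge\ \tfrac12\binom{l+m}{l}a_l\,a_m .$$

Adding a pendant node also shows that $a_{m+1}\ge a_m$. Hence $x_n=-\log\alpha_{n-1}$ satisfies

$$x_{l+m}\le x_l+x_m+\log(2(l+m))\qquad(l,m\ge1).$$

We use the following form of the subadditive lemma [7]: if $x_{l+m}\le x_l+x_m+\varphi(l+m)$, where $\varphi$ is nondecreasing and $\sum\varphi(n)/n^2<\infty$, then $x_n/n$ has a limit in $[-\infty,\infty)$. With the bounds on $\alpha_n$, this gives the assertions about $\gamma$.

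Finally, take a network with $n$ nodes, $h\le k$ and no pendant node. Attach $j$ new pendant nodes, each to one of the $n$ old nodes. Lemma 1 shows that $h\le k$ still holds. The pendant nodes of the result are exactly the new nodes, so

$$a_{n+j}\ge\binom{n+j}{j}n^j\,b_n,\qquad\text{that is,}\qquad \frac{b_n}{n!}\le\alpha_{n+j}\,\frac{j!}{n^j}.$$

For $j=\lfloor n/\gamma\rfloor$, Stirling's formula gives $j!/n^j=(e\gamma)^{-j}e^{o(n)}$. Therefore $b_n/n!\le\gamma^ne^{-n/\gamma+o(n)}$. Divide by $\alpha_n=\gamma^ne^{o(n)}$. QED

The initial out-tree has a pendant node. By Lemma 3, the jump-free chain reaches at least $a_n-b_n$ states, and its limit is uniform on the states that it reaches. With Lemma 4 we obtain:

**Theorem 3** *Fix $k\ge2$, and let $h\le k$ be the only constraint. The limiting distribution of the jump-free chain is within total variation distance $e^{-n/\gamma+o(n)}$ of the uniform distribution on $\Omega(n,k)$, where $0<\gamma\le ek3^k$.*

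## 4 SIMULTANEOUS CONSTRAINTS AND THE BNGenerator

The BNGenerator program of [9] also lets the user bound the number of arcs and the node degree (parents plus children). FillAndStrip may violate both bounds. We now show that no other choice of path avoids the difficulty. The heuristic is MD unless stated otherwise.

**Theorem 4** *Let $k\ge4$ and $n\ge k^2+2k$. Impose $h\le k$ and a maximum of $n+k^2-2k$ arcs. Then the jump-free chain has an isolated state, even if CR is allowed.*

*Proof.* Take disjoint sets $A$ and $B$ of $k$ nodes each. Give each pair $(a,b)\in A\times B$ its own common child. Attach the remaining $n-k^2-2k$ nodes as pendant children of one of these common children. This network has exactly $n+k^2-2k$ arcs.

By Lemma 1, its width test reduces to the complete bipartite graph $K_{k,k}$. There MD eliminates nodes of one side, each with degree $k$, until $k+1$ nodes remain. So the network is admissible.

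No arc may be added, and no arc is covered. The network is not a polytree, so AR does not apply. Deleting an arc into a pendant node disconnects the network.

Any other deletion reduces the test, again by Lemma 1, to $K_{k,k}$ minus an edge $ab$. The nodes of least degree are $a$ and $b$. Say $a$ is eliminated first, so that $B-\{b\}$ becomes a clique. Now $b$ has degree $k-1$, the other nodes of $A$ have degree $k$, and the other nodes of $B$ have degree $2k-3$. So $b$ is next, and a clique on $2k-2$ nodes remains. The width is $2k-3>k$. QED

For $k=4$ the same network is isolated under MF, if we label it so that one node $a_1\in A$ precedes $B$ and the rest of $A$ follows $B$. On $K_{4,4}$, MF has width 4. On $K_{4,4}$ minus $ab$, it first eliminates the smaller of $a$ and $b$, after which all scores equal 3. The next node is then on the opposite side. Either it has degree 5, or its elimination leaves a clique on six nodes.

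The obstruction in Theorem 4 is global, since it uses up all available arcs. A degree bound produces a local one: a fixed subnetwork that the chain can neither build nor dismantle, whatever surrounds it.

Let $q\ge3$ be a prime power. Call the elements of $\mathbb F_q^2$ *points*, and call the vertical lines *columns*. Take $q+1$ further nodes, called *ports*. Assign a slope in $\mathbb F_q$ to each port, using every slope at least once. For each port $a$ and each of the $q$ lines $\ell$ with its slope, create a node, called a *relay*, whose parents are $a$ and the $q$ points of $\ell$.

This defines a network $Q$ with $2q^2+2q+1$ nodes. Points and relays have node degree $q+1$, and ports have node degree $q$. A network *contains* $Q$ if it has a subgraph isomorphic to $Q$ in which every point has a smaller label than every port.

**Lemma 5** *Let $D$ be a network of maximum node degree at most $q+1$ that contains $Q$. Deleting any arc of this copy of $Q$ gives heuristic width greater than $q^2$.*

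*Proof.* Write $k=q^2$. By the degree bound, points and relays have no arcs outside the copy. Call the points and ports *main nodes*. There are $k+q+1$ of them, and they form $q+1$ *groups*: the $q$ columns and the set of ports.

In the moral graph of $D$, main nodes in different groups are adjacent. A point thus has $k+1$ neighbors in other groups, and a port has $k$. A point has no further neighbors except its relays. Relays are simplicial and are adjacent only to their parents.

Delete an arc $u\to r$ of the copy. Let $T$ be the former parent set of $r$, which contains one node from each group. Call an edge between main nodes *lost* if it disappears from the moral graph. Every lost edge joins $u$ to another node of $T$. At least one edge is lost, because a point and a port have only one common child.

Suppose that the new run has width at most $k$. Let $y$ and $z$ be the first two main nodes that it eliminates. Edges between main nodes persist until one of their ends is eliminated.

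*Step 1: $y$ is an end of a lost edge.* Until $y$ is eliminated, every main node has degree at least $k-q>q+1$. Eliminations outside the copy do not affect the neighborhoods of points or relays. So all relays precede $y$, and they create no edges.

Once the relays are gone, a point on a lost edge has degree at most $k$. Every other point has degree $k+1$. A port on no lost edge has degree at least $k$, and its label exceeds those of the points. Hence $y$ is an end of a lost edge. In particular, $y\in T$.

*Step 2: $yz$ is a lost edge.* We exclude the other candidates for $z$.

Let $w$ be a main node adjacent to $y$ and outside the group of $y$. Let $w'$ be another main node that is not adjacent to $w$ after $y$ is eliminated. Then $w'$ was adjacent to neither $w$ nor $y$. It is not in the group of $y$, since the other members of that group lie outside $T$ and are adjacent to $w$. So $yw'$ is a lost edge.

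If $y\ne u$, this forces $w'=u$. If $y=u$, then $ww'$ is not a lost edge, so $w'$ is the member of $T$ in the group of $w$. Either way there is at most one such $w'$. Hence $w$ has degree at least $k+q-2>k$, and $z\ne w$.

Now let $w\ne y$ be in the group of $y$. If $y$ is a point, then $w$ still has degree $k+1$, so $z\ne w$. If $y$ is a port, then $w$ has degree at least $k$. In that case take a point $x$ such that $xy$ is lost. The neighbors of $x$ are main nodes other than $y$, so they do not change before $z$ is eliminated. Thus $x$ has degree at most $k$ and a smaller label than $w$. Again $z\ne w$.

*Step 3: a large clique remains.* By Step 2, $\{y,z\}=\{u,t\}$ for some $t\in T$. All lost edges meet $u$, so the remaining main nodes are adjacent whenever they lie in different groups.

The node $t$ was adjacent to every main node outside its group, except $u$. So its elimination makes what remains of each other group a clique. The rest of the group of $t$ lies outside $T$ and was adjacent to $u$, so it also becomes a clique.

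We obtain a clique on $k+q-1\ge k+2$ nodes, contradicting $h\le k$. QED

**Theorem 5** *Let $q\ge3$ be a prime power and let $n\ge2q^2+2q+1$. Impose $h\le q^2$ and maximum node degree $q+1$. Some admissible networks contain $Q$, but the jump-free chain never generates one, even if CR is allowed.*

*Proof.* Take $Q$, with the points labelled first, and hang the remaining nodes from one port as a directed path. The degree bound holds. By Lemma 1 we may ignore the path when testing the width.

MD first eliminates the relays. The ports then have degree $q^2$ and the points have degree $q^2+1$, so a port is next, and the points become a clique. Further ports, each of degree $q^2$, follow until $q^2+1$ nodes remain. So this network is admissible.

Now take any admissible network containing $Q$. It is not a polytree, so AR does not apply. No arc of the copy can be deleted, by Lemma 5. No arc of the copy is covered, because each relay has at least three points as parents, and points are parents of relays only.

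So no move destroys a copy of $Q$. Since moves can be undone, no move creates one. The initial out-tree contains none. QED

These theorems bear on how Procedure J must be read. The text of [9] describes a jump across many arcs, whereas one pass through its pseudocode changes a single arc. If constraints are tested after each such change, J provides no new moves, and Theorems 4 and 5 apply to the chain with J as well. This remark concerns the published description. We have not examined the program's code.

Theorem 2 supplies a correct alternative that uses only local moves. Keep the width bound as a hard constraint. Let $E(D)$ be the total amount by which $D$ exceeds the arc and degree bounds, and fix $0<\lambda<1$. Propose a step $D\to D'$ of the chain in Theorem 2, and accept it with probability $\min\{1,\lambda^{E(D')-E(D)}\}$. This Metropolis chain is ergodic on $\Omega(n,k)$, with stationary weights proportional to $\lambda^{E(D)}$. Conditioned on $E(D)=0$, its limit is exactly uniform on the networks that satisfy all the constraints.

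## 5 CONCLUSION

For minimum degree and minimum fill with ties broken by label, a bound on heuristic width does not by itself call for jumps. Covered reversals make the limiting distribution exactly uniform. For fixed width, omitting them causes at most an exponentially small bias. Combined with an arc or degree bound, however, a bound on minimum degree width can disconnect the state space, so the concern that motivated Procedure J is justified in that setting.

Our results concern reachability and limiting distributions, not mixing times. We have not decided whether the exceptional set in Theorem 3 is empty, nor what fraction of networks is missed in Theorems 4 and 5. The minimum weight heuristic with unequal numbers of values also remains open.
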